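\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qed}{\hfill$\square$\medskip}
\begin{document}

\noindent{\LARGE Pairwise independent censoring in nonparametric regression with log-concave errors: identifiability and optimal uniform rates}

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:} We study the regression model $Z=\mu(X)+\varepsilon$ when $Z$ is right censored by a variable which is independent of $Z$ and independent of $X$, but not necessarily of the pair. The function $\mu$ is H\"older on $[0,1]$, and the error has a regular, positive, log-concave density. For given error and censoring laws we find a necessary and sufficient condition for $\mu$ to be identifiable. For censoring unbounded below, under a somewhat stronger tail condition, we find the minimax uniform rate up to constants. It is slower than the rate under joint independence, and it is attained almost surely by an estimator of $\mu-\min\mu$ which uses neither law. For lognormal lifetimes with log-variance $\sigma^2$ and exponential censoring, regression functions of oscillation at most $B$ are identifiable if and only if $B\le\sigma^2$, and for $B<\sigma^2$ the optimal rate is slower than every power of $n$.

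\vskip 2mm
\noindent{\bf Key Words:} censored data; identifiability; minimax lower bound; pairwise independence; regression function; uniform almost sure rate.

\section{Introduction}

A regression function can be estimated from right censored responses by smoothing synthetic data; see Koul {\it et al.} (1981), Fan and Gijbels (1994) and Kohler {\it et al.} (2002). Bouhadjera, Ould Sa\"id and Remita (2020) set up the model $Z=\mu(X)+\varepsilon$ with normal errors and give an almost sure uniform bound for a local linear smoother of this kind. For a $\nu$-H\"older function and the best bandwidth, their bound is
\[
r_{0,n}=(\log n/n)^{\nu/(2\nu+1)} .
\]
This is the minimax rate for complete data (Stone (1982)), so the room for improvement lies in the assumptions. They make two assumptions on the censoring variable $C$. The first, which they present as the condition for identifiability, is that $C$ is independent of $Z$. The second, on which the synthetic data rest, is that $C$ is independent of the pair $(X,Z)$. We ask how much of their theorem survives, for any estimator, if the second assumption is weakened to independence of $C$ and $X$ (\emph{pairwise independence}) or removed (\emph{marginal independence}).

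We answer this for a class of log-concave errors which includes the normal, logistic and extreme value laws. The answer is governed by the left tail of the censoring law. Theorem~1 gives the exact condition for identifiability, and shows that pairwise independence does not imply it, even with normal errors of known variance. Under tail conditions, Theorem~2 gives the minimax uniform rate up to constants. For example, suppose that $\varepsilon$ and $C$ are normal and $\kappa=\mathrm{Var}(\varepsilon)/\mathrm{Var}(C)$. Under pairwise independence the rate is
\[
n^{-\nu/(2\nu+1+\omega)+o(1)},\qquad
\omega=\begin{cases}(\nu+1)/\kappa,&\kappa\le\nu+1,\\ \nu/(\kappa-1),&\kappa>\nu+1.\end{cases}
\]
Under marginal independence $\omega=(\nu+1)/\kappa$ for all $\kappa$. With $\nu=1$ and the error and censoring laws simulated by Bouhadjera {\it et al.}, the exponent falls from $1/3$ to $1/53$.

Among earlier works, Stute (1993) also starts from independence of $Z$ and $C$, but adds the condition $P(Z\le C\mid X,Z)=P(Z\le C\mid Z)$. Without any independence, the law of $Z$ can in general only be bounded (Tsiatis (1975), Peterson (1976)); Khan and Tamer (2009) and Willems {\it et al.} (2025) use such bounds for finite-dimensional regression parameters. The idea of learning from a tail in which selection disappears is known as identification at infinity, or at zero. See Heckman and Honor\'e (1989) and, for the slow rates that tail arguments produce, Ishwaran (1996) and Andrews and Schafgans (1998). Closest to our upper bound are D'Haultf\oe uille and Maurel (2013) and D'Haultf\oe uille {\it et al.} (2018), who recover covariate effects from extreme outcomes by assuming that selection becomes free of the covariates in the tail. Here this is not assumed and can fail, because the censored early failures may be concentrated on a short interval of covariate values. That concentration produces both the threshold and the rates. We know of no earlier identifiability criterion or minimax rate for a regression curve under pairwise independent censoring.

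Section~2 describes the model and the estimator. Section~3 states the assumptions, the results and the two propositions behind them. Section~4 evaluates the rates in standard models, and Section~5 contains the proofs.

\section{Model and estimator}

Let $Z=\mu(X)+\varepsilon$, where $X$ has a density $f$ on $[0,1]$, and $\varepsilon$ is independent of $X$ with density $\varphi$ and distribution function $\Phi$. One may think of $Z$ as a log-lifetime. The censoring variable $C$ takes values in $(-\infty,+\infty]$, and $G(z)=P(C\le z)$. We observe $n$ independent copies of
\[
(X,Y,\delta),\qquad Y=\min(Z,C),\qquad \delta=\one_{\{Z\le C\}} .
\]
Our estimator will not use $\varphi$, so we put the intercept into $\varepsilon$ and normalize $\min\mu=0$. Write $\|\cdot\|$ for the supremum norm on $[0,1]$. For $\nu>0$ and $\ell=\lceil\nu\rceil-1$, let
\[
[g]_\nu=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\nu-\ell}},\qquad
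\Sigma=\{g:\ [g]_\nu\le L,\ \min g=0\}.
\]

Independence of $Z$ and $C$ limits the number of early failures that can be censored. Put $p_d(z)=P(Y\le z,\delta=d)$ and $F(z)=P(Z\le z)$. Then $p_0\ge G(1-F)$, $p_1\ge F(1-G)$ and $1-p_0-p_1=(1-F)(1-G)$. Hence
\begin{equation}\label{budget}
P(C<Z\le z)\le G(z)F(z)\le\frac{p_0(z)p_1(z)}{1-p_0(z)-p_1(z)},
\end{equation}
where a fraction with zero denominator is read as $+\infty$. The right side can be estimated. We use it to test whether a given curve is a conditional quantile of $Z$.

Suppose first that $n=2^k$ with $k\ge2$. Let $I$ range over the dyadic subintervals of $[0,1]$ of length $|I|\ge1/n$, and put $u_I=2\log(1/|I|)+3\log k$. For a continuous function $g$ and $d=0,1$, define
\[
N(I)=\#\{i:X_i\in I\},\qquad N_d(I,g)=\#\{i:X_i\in I,\ Y_i\le g(X_i),\ \delta_i=d\}.
\]
With $z=\sup_Ig$ and $\bar p_d=2\{N_d([0,1],z)+u_I\}/n$, set
\[
R(I,g)=\min\left\{N_0(I,g),\ \frac{2n\bar p_0\bar p_1}{(1-\bar p_0-\bar p_1)_+}+2u_I\right\}.
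\]
Both $N_1(I,g)$ and $R(I,g)$ are nondecreasing in the restriction of $g$ to $I$. We say that $g$ is \emph{accepted at level} $p$ if, for all $I$,
\begin{equation}\label{accept}
\sqrt{N_1(I,g)}-\sqrt{u_I}\ \le\ \sqrt{pN(I)}\ \le\ \sqrt{N_1(I,g)+R(I,g)}+\sqrt{u_I}.
\end{equation}
Call $m\in\Sigma$ \emph{feasible} if, for each $p\in\{2^{-1},\dots,2^{-k}\}$, some translate $m+t$, $t\in\R$, is accepted at level $p$. The estimator $\widehat\mu_n$ is the first feasible member of a fixed dense sequence in $\Sigma$, and is $0$ if there is none. For general $n$ we use the first $2^{\lfloor\log_2n\rfloor}$ observations.

The counts do not change if $g$ is replaced by a sufficiently close function lying above it. So the dense sequence has a feasible member whenever $\Sigma$ does, rational $t$ suffice, and $\widehat\mu_n$ is measurable.

\begin{remark}\rm
The estimator depends on $\nu$ and $L$ only. It inverts multiscale sign tests, as in D\"umbgen and Johns (2004). The scaling of the inequalities by their standard deviations is as in Armstrong (2014).
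\end{remark}

\section{Assumptions and main results}

Put $\psi=\varphi'/\varphi$ and $\lambda=\varphi/\Phi$. We use the following assumptions.
\begin{itemize}
\item[A1.] $\varphi$ is positive and differentiable on $\R$; $\psi$ is nonincreasing, and Lipschitz on every half-line $(-\infty,w_0]$; and $\int\psi^2\varphi<\infty$.
\item[A2.] $f\ge f_0$, $\mu\in\Sigma$ and $\max\mu\le B$. Here $0<f_0\le1$, $B>0$ and $L\ge L_0B$, where $L_0$ depends only on $\nu$ and is defined in the proof of Proposition~2.
\item[A3.] $G>0$ on $\R$, and $G(z)\Phi(z)/\Phi(z-B)=O(e^{\gamma z})$ as $z\to-\infty$, for some $\gamma>0$.
\item[A4.] $G(z)\ge\Phi(z)^A$ for some $A>0$ and all sufficiently negative $z$.
\end{itemize}
Fix $\varphi,G,B,\nu,L,f_0$. Let $\cP_1$ be the set of laws of $(X,Z,C)$ which follow the model, satisfy A2, and make $C$ independent of $Z$. Let $\cP_2\subset\cP_1$ be the set of those under which $C$ is also independent of $X$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the six fixed objects.

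\medskip
\noindent{\sf Remarks on the Assumptions.} Normal, logistic and extreme value errors satisfy A1; they correspond to lognormal, log-logistic and Weibull lifetimes. The inequality $L\ge L_0B$ lets $\mu$ cover its whole range and is needed only for the lower bounds. Assumption A4 is needed only for the lower bound over $\cP_1$. Bouhadjera {\it et al.} also take $Z$ to be bounded, which we cannot do while keeping their normal errors. Their condition that $1-G$ be positive at the right endpoint of $Z$ becomes $P(C=+\infty)>0$; this is allowed, and it does not affect the rates.

\begin{theorem}\label{th1}
Assume A1 and A2, and let $j=1$ or $2$. The law of $(X,Y,\delta)$ determines $\mu$ within $\cP_j$ if and only if
\begin{equation}\label{ident}
\liminf_{z\to-\infty}\frac{G(z)\Phi(z)}{\Phi(z-b)}=0\qquad\text{for every }b\in(0,B).
\end{equation}
\end{theorem}

To state the rates, put $\cF(z)=\varphi(z-B)^2/\Phi(z-B)$. This is, up to a bounded factor for $z\le0$, the Fisher information about $\mu(x)$ in $\one_{\{Z\le z\}}$ when $\mu(x)=B$. For $0<r\le1/2$ and $z\le0$, consider the conditions
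\begin{align}
n\,r^{2+1/\nu}\cF(z)&\ge\log(1/r),\tag{V}\\
G(z)\Phi(z)&\le r^{1+1/\nu}\varphi(z-B),\tag{B1}\\
G(z)&\le r\,\varphi(z-B).\tag{B2}
\end{align}
Let $r_{1,n}$ be the infimum of the $r$ for which some $z$ satisfies (V) and (B1). Let $r_{2,n}$ be the infimum of the $r$ for which some $z$ satisfies (V) and at least one of (B1), (B2).

Condition (V) says that the failures before $z$ are numerous enough to reveal a bump of height $r$ and width $r^{1/\nu}$. Condition (B1) says that too few of them are censored, in the whole population, to conceal the bump. Condition (B2) says the same of the censoring available at each single covariate value.

\begin{theorem}\label{th2}
Let $j=2$ and assume A1--A3, or let $j=1$ and assume A1--A4. There are constants $c,K>0$ such that the following hold.
\begin{itemize}
\item[(a)] $\sup_{P\in\cP_j}P(\|\widehat\mu_n-\mu\|>Kr_{j,n})\to0$, and for every $P\in\cP_j$,
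\[
\limsup_{n\to\infty}\ \|\widehat\mu_n-\mu\|/r_{j,n}\le K\quad\text{a.s.}
\]
\item[(b)] Let $\widetilde\mu_n$ be any estimators, possibly depending on $\varphi$, $G$, $B$ and $f$. Then $\sup_{P\in\cP_j}P(\|\widetilde\mu_n-\mu\|\ge cr_{j,n})\to1$. Moreover, there is one law $P\in\cP_j$, not depending on $n$, for which
\[
\limsup_{n\to\infty}\ \|\widetilde\mu_n-\mu\|/r_{j,n}\ge c\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

The proof of (b) uses a uniform design and only points of $[3/4,7/8]$, so the loss is not a boundary effect. Under joint independence there is no such loss. Indeed, in that case $P(Y>z\mid X=x)=\{1-G(z)\}\{1-\Phi(z-\mu(x))\}$, and for known $\varphi$ and $G$ a binary regression at one fixed $z$ gives the rate $r_{0,n}$.

\begin{coro}\label{c1}
Assume A1 and A2, and let $j=1$ or $2$. There exist estimators with $\|\widetilde\mu_n-\mu\|=O_P(r_{0,n})$ uniformly over $\cP_j$ if and only if $G(z)=0$ for some $z\in\R$.
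\end{coro}

\begin{coro}\label{c2}
Assume A1 and A2, and suppose that $\log G(z)/\log\Phi(z)\to\kappa\in(0,\infty)$ as $z\to-\infty$. Then A3 and A4 hold, and $r_{j,n}=n^{-\nu/(2\nu+1+\omega_j)+o(1)}$, where
\[
\omega_1=\frac{\nu+1}{\kappa},\qquad \omega_2=\min\left\{\frac{\nu+1}{\kappa},\ \frac{\nu}{(\kappa-1)_+}\right\}.
\]
In particular, independence of $C$ and $X$ improves the exponent if and only if $\kappa>\nu+1$.
\end{coro}

The results rest on two propositions. The first gives the upper bounds.

\begin{proposition}\label{p1}
Assume A1 and A2. For $n=2^k$, let $r\le(\log n)^{-2}$ and $\zeta\le0$ satisfy $G(\zeta)+\Phi(\zeta)\le1/16$, and let (V) hold at $z=\zeta$. Suppose that (B1) holds at $\zeta$ and $P\in\cP_1$, or that (B2) holds at $\zeta$ and $P\in\cP_2$. Then, for constants $K$ and $k_0$,
\[
P(\|\widehat\mu_n-\mu\|>4Kr)\le24(k+2)k^{-3},\qquad k\ge k_0 .
\]
\end{proposition}

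The second constructs laws under which a bump in $\mu$ is concealed. For $0<a\le1$, put $D_a(z)=\varphi(z-B+a)-\varphi(z-B)$. A \emph{block} consists of a height $\eta\in(0,1]$, a threshold $\zeta\in[-\infty,0]$ and a number $M\ge2$ of possible positions for the bump. We attach to it the width $h=(\eta/c_0)^{1/\nu}$, where $c_0$ is a constant fixed in the proof, the functions $U_a=D_a^+\one_{(\zeta,\infty)}$, and
\[
\beta(z)=\sup_{0<a\le\eta}\frac{h\,U_a(z)}{G(z)\varphi(z)},\qquad
\Gamma=\sup_{0<a\le\eta}\ \sup_z\frac1{G(z)}\int_{-\infty}^zU_a .
\]

\begin{proposition}\label{p2}
Assume A1, A2 and $G>0$ on $\R$. There are positive constants $c_*\le1/8$, $T$ and $K_1$ with the following property. Let $(\eta_l,\zeta_l,M_l)$ be a finite or infinite sequence of blocks such that $\eta_l\le c_*$, $\zeta_l\le-T$ and
\begin{equation}\label{cost}
\sup_z\sum_l\beta_l(z)\le c_*,\qquad\sum_lM_lh_l(1+\Gamma_l)\le c_* .
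\end{equation}
Then there are laws $P_\theta\in\cP_1$, $\theta\in\prod_l\{1,\dots,M_l\}$, with uniform design and distinct regression functions $\mu_\theta$, which satisfy (i) and (ii) below. If $\sup_l\Gamma_l\le c_*$, they can be taken in $\cP_2$.
\begin{itemize}
\item[(i)] If $\zeta_l=-\infty$, the law of $(X,Y,\delta)$ does not depend on $\theta_l$.
\item[(ii)] If $\zeta_l>-\infty$ and $\eta_l\lambda(\zeta_l-B)\le1$, then for every estimator and all values of the other coordinates of $\theta$,
\[
\frac1{M_l}\sum_{\theta_l=1}^{M_l}P_\theta\left(\|\widetilde\mu_n-\mu_\theta\|<\eta_l/2\right)\le M_l^{-1/2}\exp\{K_1nh_l\eta_l^2\cF(\zeta_l)\}.
\]
\end{itemize}
\end{proposition}

\section{Numerical illustration}

We evaluate the rates in three standard settings. The numbers are asymptotic exponents computed from the formulas, not simulation results.

\medskip
\noindent{\sf Normal errors and normal censoring.} Corollary~\ref{c2} applies with $\kappa=\mathrm{Var}(\varepsilon)/\mathrm{Var}(C)$. The mean of $C$, which controls the censoring percentage, has no effect on the exponent. The standard deviations $0.2$ and $1$ used by Bouhadjera {\it et al.} give $\kappa=1/25$; see Table~1.

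\begin{table}[h]
\centering
\caption{Exponent of $1/n$ in the optimal uniform rate.}
\medskip
\begin{tabular}{ccccc}
\hline
$\nu$&$\kappa$&Joint&Pairwise&Marginal\\
\hline
&$1/25$&$1/3$&$1/53$&$1/53$\\
1&$1$&$1/3$&$1/5$&$1/5$\\
&$4$&$1/3$&$3/10$&$2/7$\\
\hline
&$1/25$&$2/5$&$1/40$&$1/40$\\
2&$1$&$2/5$&$1/4$&$1/4$\\
&$4$&$2/5$&$6/17$&$8/23$\\
\hline
\end{tabular}
\end{table}

\noindent{\sf Weibull or log-logistic lifetimes.} Here $\varphi(z)\asymp\Phi(z)\asymp\cF(z)\asymp e^{z/\sigma}$ for $z\le0$. Suppose that $G(z)\asymp e^{\tau z}$ for $z\le 0$. This holds with $\tau=1$ when the censoring time $e^C$ is exponential, or uniform on an interval $(0,t_0)$. With $p=e^{z/\sigma}$ and $\kappa=\tau\sigma$, conditions (B1) and (B2) read $p^\kappa\lesssim r^{1+1/\nu}$ and $p^{\kappa-1}\lesssim r$. Hence
\[
r_{j,n}\asymp(\log n/n)^{\nu/(2\nu+1+\omega_j)} .
\]
For exponential lifetimes and exponential censoring this is $(\log n/n)^{\nu/(3\nu+2)}$.

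\medskip
\noindent{\sf Lognormal lifetimes.} Let $\varepsilon$ be normal with variance $\sigma^2$, and again let $G(z)\asymp e^{\tau z}$. For $z\le0$ we have $\Phi(z)/\Phi(z-b)\asymp e^{-bz/\sigma^2}$. By Theorem~\ref{th1}, $\mu$ is identifiable if and only if $B\le\tau\sigma^2$. If $B<\tau\sigma^2$, then A3 and A4 hold. For small $r$, (B2) has no solution and (B1) reads $\exp\{(\tau-B/\sigma^2+o(1))z\}\le r^{1+1/\nu}$. Condition (V) forces $|z|\le(1+o(1))\sigma\sqrt{2\log n}$, and it holds at any fixed smaller multiple of $\sqrt{\log n}$ when $r=n^{-o(1)}$. Therefore, for $j=1,2$,
\[
r_{j,n}=\exp\left\{-(1+o(1))\,\frac{\nu}{\nu+1}\Big(\tau\sigma-\frac B\sigma\Big)\sqrt{2\log n}\right\}.
\]

\section{Proofs and auxiliary results}

We begin with three elementary lemmas.

\begin{lemma}\label{l1}
Under A1, $\lambda$ is nonincreasing and $\psi\le\lambda$. For fixed $w_0$ and $b\ge0$ there is $c>0$ such that, on $(-\infty,w_0]$,
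\begin{gather*}
1\lesssim\lambda(w)\lesssim1+|w|,\qquad\lambda(w-b)\lesssim\lambda(w),\qquad\lambda(w)^2\lesssim1+|\log\Phi(w)|,\\
\Phi(w)\lesssim e^{cw},\qquad e^{-w^2/c}\lesssim\cF(w)\lesssim e^{cw}.
\end{gather*}
\end{lemma}
{\bf Proof of Lemma 1.} The distribution function of a log-concave density is log-concave, so $\lambda'=\lambda(\psi-\lambda)\le0$. This gives the first two claims, the bound $\lambda\ge\lambda(w_0)$ and the exponential decay of $\Phi$. Let $K_0$ be a Lipschitz constant of $\psi$ on the half-line. For $s\ge0$,
\begin{equation}\label{tail}
\varphi(w)e^{-s\psi(w)-K_0s^2/2}\le\varphi(w-s)\le\varphi(w)e^{-s\psi(w)} .
\end{equation}
Integrating the left inequality over $0<s<1/(1+\psi^+(w))$ gives $\lambda\lesssim1+\psi^+$. Thus $\lambda\asymp1+\psi^+$, which yields the linear bound and the bound on $\lambda(w-b)$. Next,
\[
|\log\Phi(w)|\ge\int_w^{w_0}\psi^+\ge\{\psi^+(w)^2-\psi^+(w_0)^2\}/(2K_0).
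\]
Finally $\cF(w+B)=\lambda(w)\varphi(w)=\lambda(w)^2\Phi(w)$, so the bounds on $\cF$ follow from (\ref{tail}) and the decay of $\Phi$.\qed

\begin{lemma}\label{l2}
If $N$ is binomial with mean $S$, then $P(|\sqrt N-\sqrt S|>\sqrt u)\le2e^{-u}$.
\end{lemma}
{\bf Proof of Lemma 2.} Chernoff's bound for either tail at $y$ is $\exp\{-(y\log(y/S)-y+S)\}$, and $y\log(y/S)-y+S\ge(\sqrt y-\sqrt S)^2$.\qed

\begin{lemma}\label{l3}
If $[g]_\nu\le2L$ and $\|g\|\ge r$, where $0<r\le1$, there is a dyadic interval of length $\asymp r^{1/\nu}$ on which $g$ has constant sign and $|g|\ge\|g\|/2$.
\end{lemma}
{\bf Proof of Lemma 3.} Let $|g|$ attain its maximum at $x_0$, and let $J\subset[0,1]$ be an interval of length $r^{1/\nu}$ containing $x_0$. The Taylor polynomial $Q$ of degree $\ell$ at $x_0$ satisfies $|g(x)-Q(x)|\le2L|x-x_0|^\nu$. Hence $|Q|\le(1+2L)\|g\|$ on $J$, and Markov's inequality for polynomials gives $|Q'|\lesssim\|g\|r^{-1/\nu}$ there. For $x\in J$ with $|x-x_0|\le cr^{1/\nu}$, we get $|g(x)-g(x_0)|\lesssim(c+c^\nu)\|g\|$. Take $c$ small and pass to a dyadic subinterval.\qed

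\noindent{\bf Proof of Proposition 1.} The constant $K\ge1$ is chosen at the end. Implied constants do not depend on it, although $k_0$ does.

\emph{Step 1: choice of a level.} Put $w=\zeta-B$ and $\lambda_*=\lambda(w)$. By (V) and Lemma~\ref{l1}, $|\zeta|\lesssim\log n$ and $r^{1/\nu}\gtrsim n^{-1/(2\nu+1)}$. In particular $r\lambda_*\lesssim1/\log n$. Condition (V) reads
\begin{equation}\label{V2}
\log(1/r)\le(r\lambda_*)^2\,nr^{1/\nu}\Phi(w),
\end{equation}
so $n\Phi(w)\to\infty$. We can thus choose $p\in\{2^{-1},\dots,2^{-k}\}$ with $\Phi(w)/4<p\le\Phi(w)/2$. Let $t=\Phi^{-1}(p)$ and $t_\pm=t\pm Kr$. By Lemma~\ref{l1}, $0<w-t\lesssim1$ and $\lambda(t-1)\lesssim\lambda_*$. For large $k$ it follows that $p/2\le\Phi(t_-)\le\Phi(t_+)\le2p$, and hence $t_+\le w$. Since $\varphi=\lambda\Phi\ge\lambda_*p/2$ on $[t_-,t_+]$,
\begin{equation}\label{signal}
|\Phi(t_\pm)-p|\ge Kr\lambda_*p/2 .
\end{equation}

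\emph{Step 2: a good event.} Introduce the unobserved counts
\[
E(I,s)=\#\{i:X_i\in I,\ \varepsilon_i\le s\},\qquad H(z)=\#\{i:C_i<Z_i\le z\}.
\]
Let $s$ range over $t_-$, $t_+$ and the $k$ values $\Phi^{-1}(2^{-1}),\dots,\Phi^{-1}(2^{-k})$. For each $(I,s)$ put $z=s+\sup_I\mu$, and apply Lemma~\ref{l2} with $u=u_I$ to the six counts
\[
N(I),\quad E(I,s),\quad N_0(I,\mu+s),\quad N_0([0,1],z),\quad N_1([0,1],z),\quad H(z).
\]
For $E(I,s)$ we condition on the design, so that its mean is $N(I)\Phi(s)$. As $\sum_Ie^{-u_I}\le2k^{-3}$, all these deviation bounds hold outside an event of probability at most $24(k+2)k^{-3}$. From now on we assume that they hold.

Then $p_d(z)\le\bar p_d$ and $H(z)\le2nP(C<Z\le z)+2u_I$. An observation counted in $E(I,s)$ but not in $N_1(I,\mu+s)$ is counted both in $N_0(I,\mu+s)$ and in $H(z)$. So (\ref{budget}) gives
\begin{equation}\label{sandwich}
N_1(I,\mu+s)\le E(I,s)\le N_1(I,\mu+s)+R(I,\mu+s).
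\end{equation}
Consequently $\mu+\Phi^{-1}(p')$ is accepted at each level $p'$. Thus $\mu$ is feasible, and so is $\widehat\mu_n$.

\emph{Step 3: size of the error terms.} Let $|I|\asymp r^{1/\nu}$ and $S=pN(I)$. For large $k$, $N(I)\ge nP(X\in I)/2\gtrsim nr^{1/\nu}$. Since $\log k\lesssim\log(1/r)$, (\ref{V2}) gives $u_I\lesssim(r\lambda_*)^2S$. Hence
\begin{equation}\label{noise}
\sqrt{Su_I}+u_I+|E(I,t_\pm)-N(I)\Phi(t_\pm)|\lesssim r\lambda_*S .
\end{equation}
For $s=t_\pm$ we have $z\le\zeta$. So $p_0(z)\le G(\zeta)$ and, because $\mu\ge0$, $p_1(z)\le\Phi(\zeta)$. Also $\bar p_d\le4p_d(z)+6u_I/n$, so that $\bar p_0+\bar p_1\le1/2$ for large $k$. Therefore
\[
R(I,\mu+t_\pm)\lesssim nG(\zeta)\Phi(\zeta)+u_I .
\]
If $C$ is independent of $X$, we have in addition
\[
R(I,\mu+t_\pm)\le N_0(I,\mu+t_\pm)\le2nP(X\in I)G(\zeta)+2u_I\lesssim N(I)G(\zeta)+u_I .
\]
Use the first bound under (B1) and the second under (B2). As $\varphi(w)\le4\lambda_*p$, in both cases
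\begin{equation}\label{bias}
R(I,\mu+t_\pm)\lesssim r\lambda_*S .
\end{equation}

\emph{Step 4: conclusion.} Let $g$ be a translate of $\widehat\mu_n$ accepted at level $p$, and suppose that $\|g-\mu-t\|>2Kr$. By Lemma~\ref{l3}, on some $I$ with $|I|\asymp r^{1/\nu}$ either $g\ge\mu+t_+$ or $g\le\mu+t_-$. In the first case, monotonicity and (\ref{signal})--(\ref{bias}) give
\[
N_1(I,g)\ge E(I,t_+)-R(I,\mu+t_+)\ge S+\{K/2-O(1)\}r\lambda_*S,
\]
whereas (\ref{accept}) and (\ref{noise}) give $N_1(I,g)\le S+O(r\lambda_*S)$. In the second case,
\[
N_1(I,g)+R(I,g)\le E(I,t_-)+R(I,\mu+t_-)\le S-\{K/2-O(1)\}r\lambda_*S,
\]
whereas by (\ref{accept}) the left side is at least $S-O(r\lambda_*S)$. Both cases are impossible if $K$ is large. So $\widehat\mu_n-\mu$ is within $2Kr$ of a constant. Both functions have minimum $0$, so this constant is at most $2Kr$ in absolute value.\qed

\noindent{\bf Proof of Proposition 2.} Lowering $\mu(x)$ moves probability from large values of $Z$ to small ones. We arrange for this probability to be censored, at the same times, before and after the move. We then restore the two independence properties by corrections which do not depend on the position of the bump. The constant $c_*$ is decreased finitely many times, and implied constants do not depend on it.

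\emph{Step 1: the regression functions.} Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Put $L_0=2[\chi]_\nu$ and $\mu_0=B\chi$. Fix a smooth $\Omega\ge0$ on $\R$, supported in $(0,1)$ and with maximum $1$, and let $c_0=L/(4[\Omega]_\nu)$. By (\ref{cost}) we can choose disjoint windows
\[
W_{l,i}=(x_{l,i},x_{l,i}+h_l)\subset[3/4,7/8],\qquad1\le i\le M_l .
\]
On $W_{l,i}$ put $a(x)=\eta_l\Omega((x-x_{l,i})/h_l)$. Call $W_{l,i}$ \emph{active} if $i=\theta_l$. Let $\mu_\theta=B-a(x)$ on the active windows and $\mu_\theta=\mu_0$ elsewhere. The bumps have disjoint supports, so $[\mu_\theta]_\nu\le L/2+2c_0[\Omega]_\nu=L$. For $c_*\le B$, A2 holds.

We shall define a density $q_\theta(x,z,v)$ on $[0,1]\times\R\times(0,1)$ and set $C=G^{-1}(v)$, where $G^{-1}(v)=\inf\{z:G(z)\ge v\}$ and $\inf\emptyset=+\infty$. Up to a null set, the response is censored exactly when $v<G(z)$.

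\emph{Step 2: the mass to be moved.} By log-concavity, $\varphi(z-B+a)/\varphi(z-B)$ is nonincreasing in $z$. So $\{D_a>0\}$ lies to the left of $\{D_a<0\}$. Since
\begin{equation}\label{flux}
\int_{-\infty}^zD_a=-\int_z^\infty D_a=\Phi(z-B+a)-\Phi(z-B),
\end{equation}
we have $d_a:=\int D_a^+=\int D_a^-\asymp a$ for $0<a\le1$. Choose $T$ so large that $\psi(-T-B+1)>0>\psi(T-B)$ and that, for all such $a$, (\ref{flux}) is at most $d_a/2$ at $z=\pm T$. Then $D_a>0$ on $(-\infty,-T]$ and $D_a<0$ on $[T,\infty)$.

Fix a block and $0<a\le\eta$, and omit them from the notation. Let $m=\int U$, define $\pi\in[0,1/2]$ by $m=(1-\pi)d_a$, and let $V=(1-\pi)D^-$. Both $U$ and $V$ have mass $m\asymp a$, at least half of which lies in $[-T,T]$. Write
\[
U=U_1+U_2,\qquad V=V_1+V_2,
\]
where $U_1$ and $V_1$ are the multiples of $U\one_{[-T,T]}$ and $V\one_{[-T,T]}$ of mass $m/2$. All four pieces are nonnegative and have mass $m/2$.

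\emph{Step 3: censoring this mass.} Define
\[
\mathsf k(z,v)=\frac2{G(z)}\one_{\{G(z)/2<v<G(z)\}},\qquad(\mathsf kU)(v)=\int U(z)\mathsf k(z,v)\,dz .
\]
The set $\{G<2v\}$ is a left half-line or $\R$, and the integral of $U$ over it is at most $2v\Gamma$. Hence
\begin{equation}\label{kU}
(\mathsf kU)(v)\le\frac2v\int_{\{G<2v\}}U\le4\Gamma .
\end{equation}
Also $\mathsf kU_1\le m/G(-T)$. Put
\[
s^1_a(z,v)=U(z)\mathsf k(z,v),\qquad
s^0_a(z,v)=\frac2m\big\{V_1(z)(\mathsf kU_2)(v)+V_2(z)(\mathsf kU_1)(v)\big\}.
\]
Their integrals over $v$ are $U$ and $V$ respectively, and their integrals over $z$ are both $\mathsf kU$. Both vanish outside $\{v<G(z)\}$; for $s_a^0$ this is because $V$ lives to the right of $U$. Therefore \emph{$s_a^1$ and $s_a^0$ induce the same measure on $(Y,\delta)$}. Since $V_1\lesssim a\one_{[-T,T]}$ and $V_2(z)\le\varphi(z-B)$,
\begin{equation}\label{sbound}
h\,s_a^1(z,v)\le2\beta(z)\varphi(z),\qquad s_a^0(z,v)\lesssim(1+\Gamma)\varphi(z-B).
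\end{equation}
For $a=0$, let all these functions be $0$. For $x$ in a window and $a=a(x)$, define
\begin{equation}\label{qwin}
q_\theta(x,z,v)=\begin{cases}
\varphi(z-B+a)-U(z)+s_a^1(z,v)&\text{if the window is active},\\
\varphi(z-B)-V(z)+s_a^0(z,v)&\text{otherwise.}
\end{cases}
\end{equation}
In each line the first two terms together are at least $\min\{\varphi(z-B+a),\varphi(z-B)\}$.

\emph{Step 4: independence of $C$ and $Z$.} Let
\[
\Lambda(z,v)=\sum_l\int_{W_{l,1}}\big\{s^1_{a(x)}(z,v)+(M_l-1)s^0_{a(x)}(z,v)\big\}dx,\qquad
\bar\Lambda(z)=\int_0^1\Lambda(z,v)\,dv,
\]
where the $l$th term uses block $l$. Each block has exactly one active window. So $\Lambda$ is the integral over all windows of the last term of (\ref{qwin}), whatever $\theta$ is. Let
\[
\rho(z)=\int_0^{3/4}\varphi(z-\mu_0(x))\,dx\ge\tfrac14\{\varphi(z)+\varphi(z-B)\}.
\]
By (\ref{cost}) and (\ref{sbound}), $\Lambda\lesssim c_*\rho$, and we may assume that $\Lambda\le\rho/2$. For $x\le3/4$, define
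\[
q_\theta(x,z,v)=\varphi(z-\mu_0(x))\left\{1+\frac{\bar\Lambda(z)-\Lambda(z,v)}{\rho(z)}\right\}.
\]
For $x>3/4$ outside the windows, let $q_\theta=\varphi(z-B)$. Then $q_\theta\ge0$ and
\begin{equation}\label{marg}
\int q_\theta\,dv=\varphi(z-\mu_\theta(x)),\qquad\int q_\theta\,dx=\int_0^1\varphi(z-\mu_\theta(x))\,dx .
\end{equation}
The first identity gives the regression model with uniform design. The second shows that $v$ is uniform and independent of $Z$. Thus $q_\theta$ defines a law in $\cP_1$.

\emph{Step 5: independence of $C$ and $X$.} Suppose that $\sup_l\Gamma_l\le c_*$, and put $\xi(x,v)=\int q_\theta\,dz-1$. On a window, active or not, $\xi=\mathsf kU-m$. Hence $\xi$ does not depend on $\theta$. By (\ref{kU}), the inequality $m\le\Gamma$ and the bound on $\Lambda$, we have $|\xi|\lesssim c_*$ everywhere. By (\ref{marg}), $\int\xi\,dv=\int\xi\,dx=0$. Replace $q_\theta$ by
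\[
q_\theta(x,z,v)-\xi(x,v)\one_{[0,1]}(z).
\]
This preserves (\ref{marg}) and makes the integral over $z$ equal to $1$, so $v$ is now also independent of $X$. For $z\in[0,1]$, the first two terms of either line of (\ref{qwin}) together exceed a positive constant, and so does $q_\theta$ outside the windows. For small $c_*$ the new function is therefore a density, and it defines a law in $\cP_2$. With or without this step,
\begin{equation}\label{floor}
q_\theta(x,z,v)\ge\tfrac12\{\varphi(z-B)-V(z)\}\quad\text{on inactive windows.}
\end{equation}

\emph{Step 6: the observed laws.} Outside the windows, the law of $(Y,\delta)$ given $X=x$ does not depend on $\theta$. On a window it equals $Q_x^1$ or $Q_x^0$, say, according as the window is active or not. By Step 3, $Q_x^1-Q_x^0$ is the image of the signed measure $e(z)\,dz\,dv$, where
\[
e=D-U+V=D\one_{(-\infty,\zeta]}-\pi D^- .
\]
If $\zeta=-\infty$, then $\pi=0$ and $e=0$. This proves (i).

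Now assume the hypothesis of (ii), and put $w=\zeta-B$. Note that $\varphi(z-B)-V\ge\pi\varphi(z-B)$, and that $V=0$ on $(-\infty,\zeta]$. By (\ref{floor}) and the Cauchy--Schwarz inequality conditionally on $(Y,\delta)$,
\begin{equation}\label{chi}
\chi^2(Q_x^1,Q_x^0)\le2\int\frac{e^2\,dz}{\varphi(z-B)-V}
\le2\int_{-\infty}^\zeta\frac{D^2\,dz}{\varphi(z-B)}+2\pi\int\frac{(D^-)^2\,dz}{\varphi(z-B)} .
\end{equation}
Let $\psi_*=\psi(w)$, so that $1\lesssim\psi_*\le\lambda(w)$ and $a\psi_*\le1$. For $z=\zeta-s$ with $s\ge0$,
\[
0\le D(z)/\varphi(z-B)\le e^{a\psi(w-s)}-1\le a(\psi_*+K_0s)e^{a(\psi_*+K_0s)} .
\]
By (\ref{tail}), if $c_*$ is small, the first integral on the right of (\ref{chi}) is at most a constant times
\[
a^2\varphi(w)\int_0^\infty(\psi_*+K_0s)^2e^{-s\psi_*/2}\,ds\lesssim a^2\varphi(w)\psi_*\le a^2\cF(\zeta).
\]
The second integral is at most
\[
4\int\big\{\sqrt{\varphi(y+a)}-\sqrt{\varphi(y)}\big\}^2dy\le a^2\int\psi^2\varphi .
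\]
By (\ref{flux}), $\pi=\{\Phi(w+a)-\Phi(w)\}/d_a\lesssim\varphi(w)\lesssim\cF(\zeta)$. Altogether, $\chi^2(Q_x^1,Q_x^0)\le2K_1\eta^2\cF(\zeta)$ for a constant $K_1$.

The rest is the usual reduction to testing (Tsybakov (2009)). Fix the coordinates other than $\theta_l$. Let $Q$ be the law of $(X,Y,\delta)$ obtained by using $Q_x^0$ on all windows of block $l$; it need not come from the model. Let $\mathcal L_i$ be the likelihood ratio of the sample under $\theta_l=i$ with respect to $Q^n$. Then $\E_{Q^n}\mathcal L_i^2\le\exp\{2K_1nh\eta^2\cF(\zeta)\}$. The average probability that a rule identifies $\theta_l$ is at most
\[
\frac1M\E_{Q^n}\max_i\mathcal L_i\le\frac1M\Big(\sum_i\E_{Q^n}\mathcal L_i^2\Big)^{1/2}\le M^{-1/2}\exp\{K_1nh\eta^2\cF(\zeta)\}.
\]
An estimator with error less than $\eta/2$ at the $M$ peaks of $a(\cdot)$ identifies $\theta_l$. This proves (ii).\qed

\noindent{\bf Proof of Theorem 1.} Suppose that two laws in $\cP_1$ give the same law of $(X,Y,\delta)$ and have regression functions $\mu\ne\mu'$. After exchanging them if necessary, $\mu\le b<b'\le\mu'$ on some interval $W$, with $0<b<B$. The design law is common to both. Applying (\ref{budget}) to the first law, we get
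\[
P(X\in W)\Phi(z-b)-G(z)\Phi(z)\le P(X\in W,Y\le z,\delta=1)\le P(X\in W)\Phi(z-b').
\]
For $z\le0$ we have $\Phi(z-b')\le e^{-(b'-b)\lambda(0)}\Phi(z-b)$. So $G(z)\Phi(z)/\Phi(z-b)$ is bounded away from $0$, and (\ref{ident}) fails.

Conversely, suppose that (\ref{ident}) fails for some $b$. Then $G>0$ on $\R$. Let $\eta_0=\min\{1,(B-b)/2\}$. For $a\le\eta_0$ and sufficiently negative $z$, $\varphi$ increases on $[z-B+a,z-b]$, so
\[
D_a^+(z)\le\varphi(z-B+a)\le\Phi(z-b)/\eta_0\lesssim G(z)\Phi(z)\lesssim G(z)\varphi(z).
\]
As $D_a^+$ is bounded and vanishes beyond $T$, the bound $D_a^+\lesssim G\varphi$ holds on all of $\R$. Take the single block $(\eta,-\infty,2)$. As $\eta\to0$,
\[
\sup_z\beta(z)\lesssim h\to0,\qquad\Gamma\lesssim\sup_z\min\{\Phi(z),\eta/G(z)\}\to0 .
\]
For small $\eta$, Proposition~\ref{p2}(i) gives two laws in $\cP_2$ with different regression functions and the same law of $(X,Y,\delta)$.\qed

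\noindent{\bf Proof of Theorem 2.} Let $\mathcal Z_1(r)$ be the set of $z\le0$ satisfying (B1), and $\mathcal Z_2(r)$ the set of those satisfying (B1) or (B2). By A3 and Lemma~\ref{l1}, both sets contain $-K_2\log(1/r)$ for a constant $K_2$. Since $G>0$, their suprema tend to $-\infty$ as $r\to0$. The lower bound on $\cF$ in Lemma~\ref{l1} shows that (V) holds at $z=-K_2\log(1/r)$ when $r=e^{-c\sqrt{\log n}}$, $c$ is small and $n$ is large. Since $\cF$ is bounded on $(-\infty,0]$, we conclude that for large $n$
\[
n^{-\nu/(2\nu+1)}\lesssim r_{j,n}\le e^{-c\sqrt{\log n}} .
\]

\emph{Part (a).} Conditions (V), (B1) and (B2) are preserved when $r$ increases. So Proposition~\ref{p1} applies with $r=2r_{j,n}$ when $n=2^k$. They are also preserved when $r$ is doubled and $n$ is at most halved, so $r_{j,2^k}\le2r_{j,n}$ for $2^k\le n<2^{k+1}$ and large $k$. The probabilities in Proposition~\ref{p1} are summable in $k$, and (a) follows from the Borel--Cantelli lemma.

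\emph{Part (b).} Put $r=r_{j,n}/2$, $\zeta=\sup\mathcal Z_j(r)$ and $\eta=\alpha r$, where $\alpha\in(0,1)$ is a small constant. Then $\zeta\to-\infty$ and $|\zeta|\le K_2\log(1/r)$, so $\eta\lambda(\zeta-B)\to0$. No point of $\mathcal Z_j(r)$ satisfies (V). By continuity of $\cF$,
\begin{equation}\label{info}
nh\eta^2\cF(\zeta)\lesssim\alpha^{2+1/\nu}\log(1/r).
\end{equation}

For $z>\zeta$ and $a\le\eta$, Lemma~\ref{l1} gives, for large $n$,
\[
U_a(z)\le\varphi(z-B)\{e^{a\lambda(z-B)}-1\}\le2\eta\lambda(z-B)\varphi(z-B).
\]
On $(\zeta,0]$ condition (B1) fails, so
\[
G(z)\varphi(z)=G(z)\Phi(z)\lambda(z)\gtrsim r^{1+1/\nu}\lambda(z-B)\varphi(z-B).
\]
Thus $\beta\lesssim\alpha^{1+1/\nu}$ on $(-\infty,0]$. Since $U_a$ vanishes beyond $T$, we also have
\begin{equation}\label{local}
\sup_{z\ge y}\beta(z)\to0\quad\text{as }n\to\infty,\text{ for every fixed }y .
\end{equation}
So $\sup\beta\le c_*/2$ if $\alpha$ is small and $n$ is large.

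Next we bound $\Gamma$. Let $j=2$. For $\zeta<z\le-T$, (\ref{flux}) and the failure of (B2) give $\int_{-\infty}^zU_a\le3\eta\varphi(z-B)\le3\alpha G(z)$. For $z>-T$ the integral is $O(\eta)$ and $G(z)\ge G(-T)$. Hence $\Gamma\le c_*$ for small $\alpha$ and large $n$, and we take $M=\lceil h^{-1/2}\rceil$. Let $j=1$. Using $\beta\le1$ for one bound, and $\int U_a\le1$ with A4 for the other,
\[
h\Gamma\lesssim\sup_z\min\{\Phi(z),\,h\Phi(z)^{-A}\}\le h^{1/(A+1)} .
\]
Here we take $M=\lceil h^{-1/(2A+2)}\rceil$.

In both cases $Mh(1+\Gamma)\to0$ and $\log M\gtrsim\log(1/r)$. By (\ref{info}), if $\alpha$ is small and $n$ is large, the bound in Proposition~\ref{p2}(ii) is at most $M^{-1/4}$, which tends to $0$. Applied to this single block, the proposition proves the first assertion with $c=\alpha/4$.

For the second assertion, use together the blocks attached to a rapidly increasing sequence $n_1<n_2<\cdots$. By (\ref{local}) we can choose it so that the $\zeta_l$ decrease and
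\[
\sup_{z\ge\zeta_{l-1}}\beta_l(z)\le2^{-l}c_*\quad(l\ge2),\qquad
\sum_lM_lh_l(1+\Gamma_l)\le c_*,\qquad\sum_lM_l^{-1/4}<\infty .
\]
Given $z$, let $l$ be the first index with $\zeta_l<z$. The earlier blocks contribute nothing to $\sum_i\beta_i(z)$, block $l$ contributes at most $c_*/2$, and the later ones together contribute at most $c_*/2$. So (\ref{cost}) holds. Draw the $\theta_l$ independently and uniformly, and then draw an infinite sample from $P_\theta$. By Proposition~\ref{p2}(ii) and the Borel--Cantelli lemma, almost surely $\|\widetilde\mu_{n_l}-\mu_\theta\|\ge cr_{j,n_l}$ for all large $l$. By Fubini's theorem this holds $P_\theta$-almost surely for some fixed $\theta$.\qed

\noindent{\bf Proof of Corollary 1.} If $G$ vanishes somewhere, apply Proposition~\ref{p1} with a fixed, sufficiently negative $\zeta$ and with $r$ a large multiple of $r_{0,n}$. Suppose instead that $G>0$ on $\R$, and let $K$ be arbitrary. Take one block with $\eta=Kr_{0,n}$, $M=\lceil h^{-1/2}\rceil$ and a fixed $\zeta\le-T$. Then $\sup\beta\to0$, $\Gamma\to0$ and $nh\eta^2\cF(\zeta)\asymp K^{2+1/\nu}\cF(\zeta)\log n$. Since $\cF(\zeta)\to0$ as $\zeta\to-\infty$, we can fix $\zeta$ so that the bound in Proposition~\ref{p2}(ii) tends to $0$. Hence $\sup_{P\in\cP_2}P(\|\widetilde\mu_n-\mu\|\ge Kr_{0,n}/2)\to1$ for every $K$.\qed

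\noindent{\bf Proof of Corollary 2.} Let $z\to-\infty$ and $p=\Phi(z)$. By Lemma~\ref{l1}, $1\lesssim\lambda(z-B)\lesssim\sqrt{|\log p|}$. So $\Phi(z-B)$, $\varphi(z-B)$ and $\cF(z)$ are all $p^{1+o(1)}$, while $G(z)=p^{\kappa+o(1)}$. Since $p\lesssim e^{cz}$, A3 holds, and A4 holds with any $A>\kappa$. Conditions (B1), (B2) and (V) become
\[
p^{\kappa+o(1)}\le r^{1+1/\nu},\qquad p^{\kappa-1+o(1)}\le r,\qquad nr^{2+1/\nu}p^{1+o(1)}\ge\log(1/r).
\]
The supremum of $\Phi$ over $\mathcal Z_j(r)$ is therefore $r^{\omega_j/\nu+o(1)}$. Substituting in the last condition gives the result.\qed

\section*{Concluding remarks}

Under A1 and A2, the rate of Bouhadjera {\it et al.} (2020) extends to pairwise independent censoring only when there is an initial period in which nobody is censored. Otherwise every estimator is slower, and $\mu$ need not be identifiable. The loss is determined by how early censoring can occur, whatever the length of follow-up or the overall censoring percentage.

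We have not determined the rate when $G>0$ and (\ref{ident}) holds but A3 fails, as happens for lognormal lifetimes with $B=\tau\sigma^2$. Our estimator requires $\nu$ and $L$, and we make no claim about its computational cost or its behaviour in small samples.

\end{document}
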